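# Instance-Optimality in Online PAC Reinforcement Learning at Every Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent lower bounds for identifying an $\varepsilon$-optimal policy with probability $1-\delta$ allow the learner to remember everything it sees. We determine the best sample complexity, with its exact constant, for a learner with limited memory. The result covers every tabular episodic Markov Decision Process (MDP) with positive transition probabilities, in the limit of high precision and high confidence. The trade-off is a staircase. With $\frac{\kappa}{2}\log_2 n$ bits over $n$ episodes, for a non-integer $\kappa>1$, the optimal sample complexity is $(1+o(1))\,\mathcal C_{\lfloor\kappa\rfloor}\log(1/\delta)$. Here $\mathcal C_k$ is the characteristic time obtained when each episode delivers only a rank-$k$ part of its Fisher information. The lower bound holds for arbitrary encodings of the memory. The upper bound is attained by an algorithm that does not know the MDP. We also express $\mathcal C_k$ through policy gaps and identify when the memory of a model-free learner is enough.

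## 1 Introduction

In online Probably Approximately Correct Reinforcement Learning (PAC RL), a learner plays episodes in an unknown MDP until it can name a policy that is $\varepsilon$-optimal with probability $1-\delta$ (Fiechter, 1994). The number of episodes is its *sample complexity*.

This cost varies greatly between MDPs with the same number of states $S$, number of actions $A$ and horizon $H$. Al-Marjani, Tirinzoni and Kaufmann (2023a) therefore asked for the best coefficient of $\log(1/\delta)$ on a given MDP. They proved a lower bound $\mathcal C_{\mathrm{LB}}$ in terms of policy gaps and showed that PEDEL (Wagenmaker and Jamieson, 2022) comes close to it. Since PEDEL lists and stores all deterministic policies, they closed by asking whether instance-optimality is compatible with limited computational resources.

The resource studied here is memory. It is the one that defines *model-free* learners, which must use much less space than the transition kernel (Strehl et al., 2006). Change-of-measure bounds do not see memory, because they count all the information in the trajectories, whether or not it is kept. This leads to our question:

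> *On a given episodic MDP, what is the best rate in $\log(1/\delta)$ for a given number of bits of memory?*

**Contributions.** We define complexities $\mathcal C_1\ge\mathcal C_2\ge\cdots$ and show that they describe the sample–memory curve of each instance.

- A learner with slightly fewer than $\frac{k+1}{2}\log_2\mathcal C_k$ bits needs $(1-o(1))\,\mathcal C_k\log(1/\delta)$ episodes (Theorem 1). The main tool is an inequality for martingales that take few values (Lemma 1).
- One algorithm, using $\frac k2\log_2 t+O(\log\log(t/\delta))$ bits at episode $t$, attains this rate up to any prescribed factor $1+\gamma$ (Theorem 2). Thus both the position and the height of each step are exact (Corollary 1).
- With unknown Gaussian rewards and unknown transitions, $\mathcal C_k$ has a closed form extending $\mathcal C_{\mathrm{LB}}$, and the staircase is flat from $k=SH$ on (Proposition 1). With known rewards, $k=SAH$ can still lose a factor almost linear in $S$ (Proposition 2).

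## 2 Preliminaries

An episode starts in a fixed state $s_1$. At stage $h\in[H]$, the learner plays $a_h$, receives $R_h\sim\mathcal N(r_h(s_h,a_h),1)$ and moves to $s_{h+1}\sim p_h(\cdot|s_h,a_h)$. Mean rewards lie in $[0,1]$. Let $\mathcal X$ be the set of triplets $x=(h,s,a)$, with $s=s_1$ when $h=1$. We identify an MDP $\mathcal M$ with its parameter
$$\theta=(p(s'|x),r(x))_{x,s'}\in\mathbb R^D,\qquad D=(S+1)|\mathcal X|.$$
Throughout, $p_{\min}\in(0,1]$ is fixed, and $\mathcal M$ is called *regular* if all its transition probabilities are at least $p_{\min}$. We write $|\cdot|$ for the Euclidean norm and $\|u\|_J^2=u^\top Ju$.

### 2.1 Policy gaps, scores, and Fisher information

Let $\Pi^D$ be the set of deterministic Markov policies. A policy $\pi$ has value functions $V_h^\pi$, gap $\Delta(\pi)=V_1^\star-V_1^\pi$ and visitation probabilities $p^\pi(x)$. Let $\Pi^\varepsilon=\{\pi\in\Pi^D:\Delta(\pi)\le\varepsilon\}$. The visitation probabilities of any history-dependent policy are a convex combination of those of policies in $\Pi^D$ (Puterman, 1994).

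For a regular $\mathcal M$, the *score* of an episode is the vector $X\in\mathbb R^D$ with entries
$$X(x,s')=\mathbf 1\{x\text{ visited}\}\Big(\frac{\mathbf 1\{s_{h+1}=s'\}}{p(s'|x)}-1\Big),\qquad X(x)=\mathbf 1\{x\text{ visited}\}\,(R_h-r(x)).$$
It has mean zero under every policy. The *Fisher information* $I^\pi=\mathbb E^\pi[XX^\top]$ is block-diagonal in $x$ and linear in $p^\pi$.

Call $u\in\mathbb R^D$ *tangent* if $\sum_{s'}u(x,s')=0$ for all $x$. Differences of parameters are tangent, and for tangent $u$,
$$\|u\|^2_{I^\pi}=\sum_x p^\pi(x)\Big(u(x)^2+\sum_{s'}\frac{u(x,s')^2}{p(s'|x)}\Big).$$

### 2.2 Learning problem

The learner knows a class $\mathfrak M$ that contains $\mathcal M$. The class may contain MDPs that are not regular. The learner stops after $\tau$ episodes and returns $\hat\pi\in\Pi^D$.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC on $\mathfrak M$* if $\mathbb P(\tau<\infty,\ \Delta(\hat\pi)>\varepsilon)\le\delta$ in every MDP of $\mathfrak M$.

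**Definition 2.** An algorithm *uses $m_t$ bits at episode $t$* if everything it retains after that episode is a state $Y_t$ from a set of size at most $2^{m_t}$. Its actions in episode $t$ and the new state $Y_t$ are arbitrary measurable functions of $t$, of $Y_{t-1}$, of the observations made so far in that episode, and of an independent random seed. It stops by entering an absorbing state, which determines $\hat\pi$.

The clock and the seed are thus free, as is usual for branching programs.

## 3 Lower Bounds

### 3.1 General lower bound for learners with limited memory

For $k\ge1$, let
$$\mathcal J_k=\operatorname{conv}\{J:\ \operatorname{rank}J\le k,\ \ 0\preceq J\preceq I^\pi\text{ for some }\pi\in\Pi^D\}.$$
Let $\mathrm{Alt}(\pi)$ be the set of parameters in $\mathfrak M$ for which $\pi$ is not $\varepsilon$-optimal. For $\varepsilon\ge0$, define $\mathcal C_k=\mathcal C_k(\mathcal M,\varepsilon)$ by
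$$\frac1{\mathcal C_k}=\max_{\pi\in\Pi^\varepsilon}\ \max_{J\in\mathcal J_k}\ \inf_{\theta'\in\mathrm{Alt}(\pi)}\ \frac12\|\theta'-\theta\|_J^2. \tag{1}$$

Each $I^\pi$ has rank at most $S^2H$, so $\mathcal C_k$ takes a single value $\mathcal C_\infty$ for all $k\ge S^2H$. Averaging over sets of $k$ eigenvectors of $I^\pi$ gives
$$\mathcal C_\infty\le\mathcal C_k\le\max(1,S^2H/k)\,\mathcal C_\infty. \tag{2}$$
Similarly, if $\pi_a$ always plays $a$, then $\bar J=\frac1{AD}\sum_aI^{\pi_a}$ belongs to $\mathcal J_1$, and
$$\|u\|^2_{\bar J}\ge\frac{p_{\min}}{AD}|u|^2\quad\text{for all tangent }u. \tag{3}$$

**Theorem 1.** *There is a universal constant $c$ such that the following holds. Let $\gamma\in(0,1)$ and $\Gamma=(2SAH/(\gamma p_{\min}))^c$. Let $\mathfrak M$ be any class, let $\mathcal M\in\mathfrak M$ be regular, and assume $\Gamma\le\mathcal C_k<\infty$ and $\log(1/\delta)\ge\Gamma$. If an $(\varepsilon,\delta)$-PAC algorithm uses at most*
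$$\frac{k+1}2\log_2\frac{\mathcal C_k}{\Gamma}$$
*bits at each of its first $\mathcal C_k\log(1/\delta)$ episodes, then*
$$\mathbb E_{\mathcal M}[\tau]\ge(1-\gamma)\,\mathcal C_k\log(1/\delta).$$
*For $k\ge D$, no assumption on memory is needed.*

The bound also applies to algorithms designed with $\mathcal M$ in mind. Appendix A derives it from the two lemmas below.

### 3.2 How much information fits in $K$ states

The first lemma shows that a martingale which diffuses in $d$ directions for $B$ steps must take on the order of $B^{d/2}$ values. It is a discrete counterpart of Krylov's (1976) estimate for diffusions, which suggested the use of convex potentials.

**Lemma 1.** *Let $(Z_t)_{0\le t\le B}$ be an $(\mathcal F_t)$-martingale in $\mathbb R^d$ with $Z_0=0$, such that each $Z_t$ takes at most $K$ values. Let $\vartheta>0$, and call step $t$ spread if*
$$\mathbb E\big[|\langle e,Z_t-Z_{t-1}\rangle|\ \big|\ \mathcal F_{t-1}\big]\ge\vartheta\quad\text{for every unit vector }e.$$
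*Then, for every $w>0$,*
$$\mathbb E[\#\text{spread steps}]\le\frac{4\,\mathbb E|Z_B|}{\vartheta w}+BKw^d.$$

*Proof.* Put $\eta=\vartheta w/4$. For a continuous function $c$ on the closed unit ball, let $c^*(z)=\max_{|y|\le1}(\langle y,z\rangle-c(y))$. This function is convex.

We construct $0=c_B\le c_{B-1}\le\dots\le c_0$. To obtain $c_{t-1}$, start from $c=c_t$ and process the possible values $z$ of $Z_{t-1}$ one at a time. For the current $c$, let
$$E_z=\{y:\ |y|\le1,\ \langle y,z\rangle-c(y)\ge c^*(z)-\eta\}.$$
If $E_z$ has diameter at least $w$, leave $c$ unchanged. Otherwise replace $c$ by $\max(c,\ \langle\cdot,z\rangle-c^*(z)+\eta)$.

A replacement lowers $c^*(z)$ by at least $\eta$. It raises $c$ only on $E_z$, and by at most $\eta$. The average of $c$ over the ball therefore grows by at most $\eta w^d$. Hence
$$-c_0^*(0)=\min c_0\le BK\eta w^d. \tag{4}$$

We claim that
$$\mathbb E[c_t^*(Z_t)\mid\mathcal F_{t-1}]\ge c_{t-1}^*(Z_{t-1})+\eta\,\mathbf 1\{t\text{ is spread}\}. \tag{5}$$
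Let $z=Z_{t-1}$ and $\xi=Z_t-z$. Let $c$ be the function just before $z$ was processed, so that $c_{t-1}^*\le c^*\le c_t^*$. By Jensen's inequality, the left side of (5) is at least $c^*(z)$. This proves (5) if the step is not spread, or if a replacement was made at $z$.

In the remaining case there are $y,y'\in E_z$ with $|y-y'|\ge w$, and
$$c_t^*(z+\xi)\ge c^*(z)-\eta+\max(\langle y,\xi\rangle,\langle y',\xi\rangle).$$
The conditional mean of the maximum is $\frac12\mathbb E[|\langle y-y',\xi\rangle|\mid\mathcal F_{t-1}]\ge2\eta$. This proves (5). Summing (5) over $t$, and using $c_B^*(z)=|z|$ and (4), gives the lemma. ∎

The next lemma shows that a memory too small for $k+1$ directions retains essentially no more than the best $k$.

**Lemma 2.** *Let $X_1,\dots,X_B$ be martingale differences in $\mathbb R^D$, with $\mathcal F_0$ trivial. Assume that, for some $\Gamma_0\ge1$ and all orthogonal projections $P$ of rank at most $k$,*
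$$\mathbb E[|X_t|^4\mid\mathcal F_{t-1}]\le\Gamma_0^2,\qquad\mathbb E[|PX_t|^2\mid\mathcal F_{t-1}]\le1.$$
*Let $(Y_t)$ be adapted. Assume that each $Y_t$ takes at most $K$ values and that the law of $Y_B$ given $\mathcal F_t$ depends only on $Y_t$. For $\gamma\in(0,1)$ there is $\Gamma_1$, polynomial in $D,\Gamma_0,1/\gamma$, such that $K\le(B/\Gamma_1)^{(k+1)/2}$ implies*
$$\mathbb E\Big|\mathbb E\Big[\sum_{t\le B}X_t\ \Big|\ Y_B\Big]\Big|^2\le(1+\gamma)B.$$
*For $k\ge D$ this holds with no condition on $K$.*

*Proof.* For $k\ge D$, apply Jensen's inequality. Otherwise let $d=k+1\le D$. Define
$$Z_B=\mathbb E\Big[\sum_tX_t\,\Big|\,Y_B\Big],\qquad Z_t=\mathbb E[Z_B\mid\mathcal F_t],\qquad\xi_t=Z_t-Z_{t-1}.$$
Each $Z_t$ is a function of $Y_t$, and $\mathbb E|Z_B|^2\le\Gamma_0B$.

Let $b=6\Gamma_0^{3/2}/\gamma$ and $X_t'=X_t\mathbf 1\{|X_t|\le b\}$. Since $\mathbb E|Z_B|^2=\mathbb E\langle Z_B,\sum_tX_t\rangle$, orthogonality of martingale increments gives
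$$\mathbb E|Z_B|^2=\sum_t\mathbb E\big[2\langle\xi_t,X_t\rangle-|\xi_t|^2\big]\le\sum_t\mathbb E\big[2\langle\xi_t,X_t'\rangle-|\xi_t|^2\big]+\frac{\gamma B}3. \tag{6}$$
The inequality uses Cauchy–Schwarz and $\mathbb E|X_t-X_t'|^2\le\Gamma_0^2/b^2$.

Let $M_t=\mathbb E[\xi_tX_t'^\top\mid\mathcal F_{t-1}]$ and $\varsigma=\gamma/(6D)$. Call step $t$ *rich* if the $d$-th singular value of $M_t$ is at least $\varsigma$. Given $\mathcal F_{t-1}$, any step contributes at most $\mathbb E[|X_t'|^2\mid\mathcal F_{t-1}]\le\Gamma_0$ to the last sum in (6). For a step that is not rich, let $P$ project on the top $k$ left singular vectors of $M_t$. Its contribution is at most
$$\mathbb E\big[2\langle P\xi_t,PX_t'\rangle-|P\xi_t|^2\mid\mathcal F_{t-1}\big]+2\operatorname{tr}((\mathrm{Id}-P)M_t)\le1+2D\varsigma=1+\gamma/3.$$
It remains to show that $\mathbb E[\#\text{rich steps}]\le\gamma B/(3\Gamma_0)$.

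Let $G$ be an independent $d\times D$ standard Gaussian matrix. At a rich step,
$$GM_tM_t^\top G^\top\succeq\varsigma^2G'G'^\top,$$
where $G'$ is the product of $G$ with the top $d$ left singular vectors of $M_t$. Given $\mathcal F_{t-1}$, it is a $d\times d$ standard Gaussian matrix.

With probability at least $1/2$, every row of $G'$ is at distance at least $1/(2d)$ from the span of the others. Its smallest singular value is then at least $1/(2d^{3/2})$. On that event, for all unit $e$,
$$b\,\mathbb E\big[|\langle e,G\xi_t\rangle|\mid\mathcal F_{t-1},G\big]\ge|M_t^\top G^\top e|\ge\varsigma/(2D^{3/2}).$$
So the step is spread for the martingale $(GZ_t)$, with $\vartheta=\varsigma/(2bD^{3/2})$. Applying Lemma 1 given $G$ and averaging,
$$\tfrac12\mathbb E[\#\text{rich steps}]\le\frac{4\sqrt{D\Gamma_0B}}{\vartheta w}+BKw^d.$$
Take $w=\Gamma'/\sqrt B$ with $\Gamma'=48\Gamma_0\sqrt{D\Gamma_0}/(\gamma\vartheta)$, and $\Gamma_1=12\Gamma_0\Gamma'^2/\gamma$. Each term on the right is then at most $\gamma B/(12\Gamma_0)$. ∎

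### 3.3 Interpreting the lower bound

A sum of $n$ noisy terms fluctuates on the scale $\sqrt n$, so following it costs $\frac12\log_2n$ bits. A learner that can afford $k$ such sums chooses a policy and $k$ statistics, accumulates them for a while, and then moves to other choices. The set $\mathcal J_k$ is the information available in this way. Theorem 1 shows that no other use of the memory does better. In particular, room for a fraction of an additional sum brings no gain.

The next result, proved in Appendix C, expresses $\mathcal C_k$ through policy gaps. Let $\sigma_x^2=1+\operatorname{Var}_{s'\sim p(\cdot|x)}V^\star_{h+1}(s')$, write $\odot$ for the entrywise product, and let
$$\Omega_k=\operatorname{conv}\{\Lambda\in\mathbb R^{\mathcal X\times\mathcal X}:\ \operatorname{rank}\Lambda\le k,\ \ 0\preceq\Lambda\preceq\operatorname{diag}(p^\pi)\text{ for some }\pi\in\Pi^D\}.$$

**Proposition 1.** *Fix $S,A,H$ and let $\mathfrak M$ be the class of all MDPs. Uniformly over $\varepsilon$ and over regular $\mathcal M$ with mean rewards in $[p_{\min},1-p_{\min}]$, as $\mathcal C_k\to\infty$ through finite values,*
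$$\mathcal C_k\sim2\min_{\pi^\varepsilon\in\Pi^\varepsilon}\ \inf_{\Lambda\in\Omega_k,\ \Lambda\succ0}\ \max_{\pi\in\Pi^D:\,p^\pi\ne p^{\pi^\varepsilon}}\frac{\|\sigma\odot(p^\pi-p^{\pi^\varepsilon})\|^2_{\Lambda^{-1}}}{(\Delta(\pi)-\Delta(\pi^\varepsilon)+\varepsilon)^2}. \tag{7}$$

For $k\ge SH$ the rank constraint is void, and $\Lambda$ can be taken diagonal. Then (7) is $\mathcal C_{\mathrm{LB}}$ with each triplet weighted by $\sigma_x^2$. Hence $SH$ sums suffice for the optimal constant, although the model has about $S^2AH$ parameters.

**Example.** Take two actions, $H\ge2$, uniform transitions and $\varepsilon=0$. Let the mean rewards be $(\frac12,\frac14)$ at stage 1 and $(\frac12,\frac12-\Delta)$ afterwards. For $k\le S(H-1)$, as $\Delta\to0$,
$$\mathcal C_k\sim\frac{S(H-1)}k\cdot\frac{8S}{\Delta^2}.$$
Indeed, the diagonal entries of any $\Lambda\in\Omega_k$ at stages $h\ge2$ sum to at most $k/S$, and entries linking two actions of the same state vanish. So some $z=e_{h,s,2}-e_{h,s,1}$ has $\|z\|_\Lambda^2\le k/(S^2(H-1))$. The policy that deviates only there gives the lower bound, since $\|z\|^2_{\Lambda^{-1}}\ge4/\|z\|_\Lambda^2$. A constant diagonal at stages $h\ge2$, with vanishing weight on stage 1, attains it. Every step of this staircase is strict.

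When rewards are known, the staircase can continue far beyond the size of a $Q$-table.

**Proposition 2.** *Let $S$ be even, $A=2$, $L\ge2$ and $H=L+2$. There is an MDP with uniform transitions such that, for the class of MDPs sharing its mean rewards, all $k\le S^2$ and all small enough $\varepsilon>0$,*
$$\mathcal C_\infty\le8\,\varepsilon^{-2/L}\qquad\text{and}\qquad\mathcal C_k\ge\frac1{40}\Big(\frac{S^2}k\Big)^{1-1/L}\varepsilon^{-2/L}.$$

The proof is in Appendix C. For large $L$, it shows that the dependence on $S$ in (2) is nearly tight.

## 4 A matching upper bound

### 4.1 Review of existing bounds

**Instance-dependent PAC RL.** MOCA (Wagenmaker et al., 2022), PEDEL and PRINCIPLE (Al-Marjani et al., 2023b) have guarantees in terms of gaps and visitation probabilities. Narang et al. (2024) improve on PEDEL by estimating differences between policies. They also show that unknown transitions carry a cost that $\mathcal C_{\mathrm{LB}}$ misses. Kone and Jamieson (2026) obtain the optimal constant for $\varepsilon=0$ as $\delta\to0$, storing $O(S^2AH)$ numbers. None of these works constrains memory.

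**Learning with limited memory.** Model-free algorithms attain minimax rates in tabular MDPs (Li et al., 2021), and bandit regret can be controlled with a constant number of words (Liau et al., 2018). These results do not give the optimal rate on an instance as a function of memory.

Three lower-bound results are closest to ours:

- Dagan and Shamir (2018) prove trade-offs for detecting correlations that are tight up to logarithms. Like them, we cut the stream into blocks.
- Barnes et al. (2020) bound the Fisher information of a short message through the conditional expectation of the score. This is the quantity in Lemma 2.
- Braverman et al. (2020, 2021) show that detecting a coin bias of order $n^{-1/2}$ from $n$ tosses takes $\Omega(\log n)$ bits. The first of these papers also treats several coins.

Lemma 2 gives the sharp number of bits per direction together with the sharp amount of retained information, under adaptive sampling. See Berg et al. (2024) for a survey of inference with limited memory.

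### 4.2 An optimal algorithm based on modular counters

Call $\mathfrak M$ *semi-algebraic* if it is described by finitely many polynomial equalities and inequalities with rational coefficients. Examples are the class of all MDPs, the class of time-homogeneous MDPs, and classes with known rational rewards or transitions.

**Theorem 2.** *Let $\mathfrak M$ be semi-algebraic, $k\ge1$ and $\gamma\in(0,1)$. There is a constant $C=C(\mathfrak M,k,p_{\min},\gamma)$ such that, for every $\varepsilon\ge0$ and $\delta\in(0,1)$, one algorithm has all the following properties.*

1. *It is $(\varepsilon,\delta)$-PAC on $\mathfrak M$. If $\varepsilon>0$, it stops almost surely on every MDP of $\mathfrak M$.*
2. *At episode $t$ it uses at most $\frac k2\log_2t+C\log\log(16t/\delta)$ bits.*
3. *On every regular $\mathcal M\in\mathfrak M$ with $C\le\mathcal C_k<\infty$,*
$$\mathbb E_{\mathcal M}[\tau]\le(1+\gamma)\,\mathcal C_k\log(1/\delta)+C\,\mathcal C_k\log\log\mathcal C_k.$$

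The difficulty is that the stopping rule depends on far more than $k$ estimates, which cannot all be stored. The algorithm accumulates $k$ sums at a time, modulo roughly $\sqrt t$. From each finished estimate it keeps only $O(\log\log t)$ low-order bits, since these are the bits that are expensive to learn. When the stopping rule needs a higher bit, it learns that bit again from a much smaller sample. The idea comes from coding with side information (Wyner and Ziv, 1976), with the environment as the side information. Appendix B gives the algorithm and its analysis.

**Corollary 1.** *Fix a semi-algebraic class and a non-integer $\kappa>1$. Consider a sequence of regular MDPs in the class and of parameters $(\varepsilon,\delta)$ along which $\mathcal C_\infty$ is finite and*
$$\mathcal C_\infty\to\infty,\qquad\log\log\mathcal C_\infty=o(\log(1/\delta)),\qquad\log(1/\delta)=\mathcal C_\infty^{o(1)}.$$
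*Among $(\varepsilon,\delta)$-PAC algorithms using at most $\frac\kappa2\log_2\max(t,\mathcal C_\infty)$ bits at episode $t$, the optimal expected sample complexity is*
$$(1+o(1))\ \mathcal C_{\lfloor\kappa\rfloor}\log(1/\delta).$$

*Proof.* Let $k=\lfloor\kappa\rfloor$ and fix $\gamma$. By (2), $\mathcal C_k\log(1/\delta)=\mathcal C_\infty^{1+o(1)}$. Since $\kappa<k+1$, Theorem 1 eventually applies. Since $\kappa>k$, the algorithm of Theorem 2 eventually fits in the budget. Let $\gamma\to0$. ∎

For instance, $\delta=1/\mathcal C_\infty$ satisfies the conditions.

**Remark 1.** The threshold in Theorem 1 is polynomial in $S$, $A$, $H$ and $1/p_{\min}$. The constant in Theorem 2 comes from a discretization and from quantifier elimination, and it may be very large. Theorem 2 therefore concerns MDPs of a fixed size as the required precision grows.

## 5 Conclusion and perspective

On each regular MDP, the sample–memory curve of online PAC RL is asymptotically a staircase. Its steps are $\frac12\log_2n$ bits apart, and their heights are the rank-constrained characteristic times (1).

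Two restrictions remain. First, when a transition has probability zero, alternatives that make it possible are not described by Fisher information, and a different formula is needed. Second, our algorithm is not efficient in $S$, $A$ and $H$, so it does not address the running-time question of Al-Marjani et al. (2023a). The analogous question for space is the following:

> *Can $\mathcal C_k$ be attained, without knowledge of the MDP, with memory nearly linear in $k+SH$ at sample sizes polynomial in the size of the MDP?*

# Appendix

## A Proof of Theorem 1

We handle multiple correct answers as Degenne and Koolen (2019) and Al-Marjani et al. (2023a) do, with one distribution over alternatives for each answer. The change of measure is applied to the memory states.

Write $\mathcal C=\mathcal C_k$ and $\ell=\log(1/\delta)$. After rescaling $\gamma$, it suffices to obtain the factor $1-10\gamma$ for $\gamma\le1/100$. Below, "polynomial" means polynomial in $S,A,H,1/p_{\min},1/\gamma$, and $c_1,c_2$ are universal constants.

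### A.1 Choosing the alternatives

Fix $\pi\in\Pi^\varepsilon$. Apply the minimax theorem to the bilinear function $(J,\nu)\mapsto\mathbb E_{u\sim\nu}\|u\|_J^2$, where $J$ ranges over the compact convex set $\mathcal J_k$. It gives a finitely supported law $\nu$ on $\mathrm{Alt}(\pi)-\theta$ such that
$$\mathbb E_\nu\|u\|_J^2\le2(1+\gamma)/\mathcal C\quad\text{for all }J\in\mathcal J_k.$$
By (3) and Markov's inequality, the event
$$|u|^2\le\alpha^2:=\frac{4AD}{\gamma p_{\min}\mathcal C}$$
has $\nu$-probability at least $1-\gamma$. Condition $\nu$ on this event and let $\Sigma=\mathbb E_\nu[uu^\top]$. Then
$$\max_{J\in\mathcal J_k}\operatorname{tr}(\Sigma J)\le\lambda:=\frac{2(1+\gamma)}{(1-\gamma)\mathcal C}. \tag{8}$$

For $I=I^{\pi'}$ with $\pi'\in\Pi^D$, the matrices $\Sigma^{1/2}I\Sigma^{1/2}$ and $I^{1/2}\Sigma I^{1/2}$ have the same eigenvalues. Also, $I^{1/2}PI^{1/2}\in\mathcal J_k$ for every orthogonal projection $P$ of rank at most $k$. By (8), the top $k$ of these eigenvalues therefore sum to at most $\lambda$.

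The conditional covariance of the score $X_t$ of any episode is a mixture of the matrices $I^{\pi'}$. Hence $(\Sigma/\lambda)^{1/2}X_t$ satisfies the projection hypothesis of Lemma 2. It satisfies the moment hypothesis with a polynomial $\Gamma_0$, because $\alpha^2/\lambda$ is polynomial.

### A.2 The likelihood ratio of one block

Consider $B=\lfloor\mathcal C/\Gamma_2\rfloor$ consecutive episodes, for a polynomial $\Gamma_2$ chosen below. Condition on the seed and on the state at the start of the block. Let $U$ be the sum of the scores, $Y$ the final state, and $Z=\mathbb E[U\mid Y]$.

If $\Gamma\ge2\Gamma_1\Gamma_2$, there are at most $(B/\Gamma_1)^{(k+1)/2}$ states at each time. Lemma 2 gives
$$\mathbb E_\nu\,\mathbb E\langle u,Z\rangle^2=\mathbb E|\Sigma^{1/2}Z|^2\le(1+\gamma)\lambda B. \tag{9}$$

Let $\beta=B\alpha^2/p_{\min}^2$, which is at most $1/4$ for large $\Gamma_2$. Let $L_u$ be the likelihood ratio of the block under $\theta+u$ against $\theta$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, we have
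$$|\log L_u-\langle u,U\rangle|\le\beta.$$
The increments of $\langle u,U\rangle$ are centered, and each is either bounded or Gaussian. So $\langle u,U\rangle$ is sub-Gaussian with variance proxy $\beta$.

Let $\psi(z)=(1-z)_+^3z^{-4}$, which is convex on $(0,\infty)$. Using $|e^y-1-y|\le y^2e^{|y|}$ and $\psi(e^y)\le|y|^3e^{4|y|}$, we obtain
$$\mathbb E(L_u-1-\langle u,U\rangle)^2\le c_1\beta^2,\qquad\mathbb E\psi(L_u)\le c_1\beta^{3/2}. \tag{10}$$

The likelihood ratio of $Y$ alone is $\bar L_u=\mathbb E[L_u\mid Y]$. By Jensen's inequality, (10) also holds with $(\bar L_u,Z)$ in place of $(L_u,U)$. Taylor's formula gives, for $z>0$,
$$z^{-\gamma}\le1-\gamma(z-1)+\tfrac{\gamma(1+\gamma)}2(z-1)^2+\gamma\psi(z).$$
Since $\mathbb E\bar L_u=1$ and $\mathbb E\langle u,Z\rangle^2\le\beta$, it follows that
$$\mathbb E\bar L_u^{-\gamma}\le1+\gamma\Big(\tfrac{1+\gamma}2\mathbb E\langle u,Z\rangle^2+c_2\beta^{3/2}\Big).$$

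Now $\beta$ is a polynomial multiple of $B/\mathcal C\le1/\Gamma_2$. So a polynomial choice of $\Gamma_2$ ensures $c_2\beta^{3/2}\le\gamma B/\mathcal C$. Together with (9), this yields
$$\mathbb E_\nu\,\mathbb E\bar L_u^{-\gamma}\le\exp\big(\gamma(1+6\gamma)B/\mathcal C\big). \tag{11}$$

### A.3 The change-of-measure argument

Take $n=\lfloor(1-8\gamma)\mathcal C\ell/B\rfloor$ blocks. If the algorithm has stopped, let it play arbitrary episodes in its absorbing state. Given the seed, the states at the ends of the blocks form a Markov chain. Its likelihood ratio is $\prod_{i\le n}\bar L_{u,i}$. Let
$$\Xi=-\sum_{i\le n}\mathbb E_\nu\log\bar L_{u,i}.$$
Applying Jensen's inequality and (11) block by block gives $\mathbb Ee^{\gamma\Xi}\le e^{\gamma(1-2\gamma)\ell}$. Therefore
$$\mathbb P(\Xi>(1-\gamma)\ell)\le\delta^{\gamma^2}.$$

The event $E=\{\tau\le nB,\ \hat\pi=\pi\}$ is determined by $Y_{nB}$. It has probability at most $\delta$ under each alternative. Since $e^{-\Xi}\le\mathbb E_\nu\prod_i\bar L_{u,i}$,
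$$\mathbb P(E,\ \Xi\le(1-\gamma)\ell)\le e^{(1-\gamma)\ell}\,\mathbb E_\nu\mathbb P_{\theta+u}(E)\le\delta^\gamma.$$
Summing over $\pi\in\Pi^\varepsilon$ and using $\ell\ge\Gamma$, we get
$$\mathbb P(\tau\le nB)\le\delta+2A^{SH}\delta^{\gamma^2}\le\gamma.$$
Hence $\mathbb E[\tau]\ge(1-\gamma)nB\ge(1-10\gamma)\mathcal C\ell$. ∎

## B Proof of Theorem 2

We take $\gamma\le1/100$ rational and obtain the factor $1+O(\gamma)$ with an absolute implied constant. All other constants may depend on $(\mathfrak M,k,p_{\min},\gamma)$, but not on $(\mathcal M,\varepsilon,\delta)$.

### B.1 A finite family of designs

Let $\phi\in\mathbb R^D$ collect the episode features $\mathbf 1\{x\text{ visited},\,s_{h+1}=s'\}$ and $\mathbf 1\{x\text{ visited}\}R_h$. A *design* $\mathsf d$ is a finite list of triples $(\lambda_i,\pi_i,g_i)$. The weights $\lambda_i$ are positive rationals with sum one, $\pi_i\in\Pi^D$, and $g_i:\mathbb R^D\to\mathbb R^k$ is affine with rational coefficients. Define
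$$\mu_i(\theta')=\mathbb E^{\pi_i}_{\theta'}[g_i(\phi)],\qquad\|y\|_{\mathsf d}^2=\sum_i\lambda_i|y_i|^2,$$
$$v(\theta')=\max\Big(1,\ \max_i\|\operatorname{Cov}^{\pi_i}_{\theta'}g_i(\phi)\|_{\rm op}\Big).$$
The means and covariances are polynomials in $\theta'$.

An estimate $y$ *certifies $\pi$ at radius $\varrho$* if $\pi$ is $\varepsilon$-optimal for every parameter in
$$\{\theta'\in\mathfrak M:\ \|\mu(\theta')-y\|_{\mathsf d}^2\le\varrho^2v(\theta')\}. \tag{12}$$
Define the margin
$$m_{\mathsf d}(y)=\max_{\pi\in\Pi^D}\ \inf_{\theta'\in\mathrm{Alt}(\pi)}\frac{\|\mu(\theta')-y\|_{\mathsf d}}{\sqrt{v(\theta')}}.$$
It is 1-Lipschitz in $y$. Some policy is certified if $m_{\mathsf d}(y)>\varrho$, and none is certified if $m_{\mathsf d}(y)<\varrho$.

The *covering design* $\mathsf d_0$ is uniform over all pairs formed by a policy and a coordinate of $\phi$. Its statistic is half that coordinate, padded with zeros, so its covariances are at most $\frac12\mathrm{Id}$. For regular $\theta$ and any $\theta'$, it satisfies
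$$\|\mu(\theta')-\mu(\theta)\|_{\mathsf d_0}\ge c|\theta'-\theta|. \tag{13}$$
To see this, let $w\ge p_{\min}$ and $w'$ be the probabilities that $\pi_a$ visits $x=(h,s,a)$ in the two MDPs. Let $z,z'$ be the two values of a parameter of $x$. Then $w(z'-z)=(w'z'-wz)-(w'-w)z'$, and both differences on the right are linear in $\mu(\theta')-\mu(\theta)$.

**Lemma 3.** *There are a finite family $\mathcal D\ni\mathsf d_0$ and a constant $C_0$ such that, for every regular $\theta$ and every $\varepsilon$ with $C_0\le\mathcal C_k<\infty$, some $\mathsf d\in\mathcal D$ satisfies*
$$m_{\mathsf d}(\mu(\theta))\ge(1-3\gamma)\sqrt{2/\mathcal C_k}.$$

*Proof.* Let $(\pi,J)$ attain (1). By Carathéodory's theorem, $J=\sum_i\lambda_iF_i^\top F_i$ with at most $D^2+1$ terms, where $F_i\in\mathbb R^{k\times D}$ and $F_i^\top F_i\preceq I^{\pi_i}$.

Put $g_i=F_i(I^{\pi_i})^+X$, where $+$ denotes the pseudo-inverse. This is a linear function of $\phi$. Its coefficients are bounded, because the nonzero eigenvalues of $I^{\pi_i}$ are at least $p_{\min}$. Its covariance at $\theta$ is at most $\mathrm{Id}$, and
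$$\mu_i(\theta+u)-\mu_i(\theta)=\mathbb E^{\pi_i}_\theta[g_iX^\top]u+O(|u|^2)=F_iu+O(|u|^2).$$

Round each weight $(1-\gamma)\lambda_i$ up to a multiple of $\gamma/(2D^2+2)$. Give the remaining weight, which is at least $\gamma/2$, to $\mathsf d_0$. Round the coefficients of each $g_i$ to a rational grid of small constant mesh $\eta$. Only finitely many designs arise in this way.

Let $\theta+u\in\mathrm{Alt}(\pi)$ and $z=\|\mu(\theta+u)-\mu(\theta)\|_{\mathsf d}$. By (13) and the expansion above,
$$z\ge c'|u|,\qquad z\ge\sqrt{1-\gamma}\,\|u\|_J-O(\eta|u|+|u|^2),$$
with constants independent of $\eta$.

If $z^2\ge2\max v/\mathcal C_k$, this alternative satisfies the required bound. Otherwise $|u|=O(\mathcal C_k^{-1/2})$. For small $\eta$ and large $C_0$, the error term is then at most $\gamma z$, and $v(\theta+u)\le1+\gamma$. Since $\|u\|_J^2\ge2/\mathcal C_k$, the bound follows. ∎

Adding constants to the $g_i$, we may assume that all coordinates of all means are at least 1.

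### B.2 Testing a design with $k$ counters

The algorithm runs in phases $j\ge j_0$, with
$$T_j=\lceil(1+\gamma)^j\rceil,\quad\varrho_j^2=2/T_j,\quad\ell_j=\log(1/\delta)+C_1\log j,\quad n_j=\lceil(1+8\gamma)T_j\ell_j\rceil.$$
The constant $C_1$, and then $j_0$, are chosen large. Let $\zeta\le\gamma$ be a fixed power of $1/2$. Let $q=\Theta(\sqrt{T_j})$ be the smallest power of two with $\sqrt k/q\le\gamma\varrho_j/2$.

**Measuring.** To test $\mathsf d$ with budget $n\le n_j$, treat its components in turn. Play $\pi_i$ for $n^{(i)}$ episodes, where $n^{(i)}$ is $\lambda_in$ rounded up to a multiple of $q$. In each episode, round the coordinates of $g_i(\phi)/\zeta$ to neighbouring integers, independently and without bias.

For one coordinate, let $\mathsf s$ be the sum of these integers. The estimate of its mean is $N/q$, where
$$N=\lfloor\mathsf s/a\rfloor,\qquad a=n^{(i)}/(\zeta q)\in\mathbb N.$$
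Let $y$ be the vector of all these estimates. The algorithm never holds $y$. It accumulates $\mathsf s$ modulo $aW$ and then retains only $N\bmod W$. Here $W=j^{O(1)}$ is a power of two fixed below. At most $k$ counters are active at once, each with $O(\sqrt{T_j}\,\ell_jW)$ values.

In any unit direction for $\|\cdot\|_{\mathsf d}$, the vector of averages has variance at most $(1+\gamma)v(\theta)/n$. The observations are independent and uniformly sub-Gaussian. Bernstein's inequality and a $\gamma$-net of directions give, for every $\theta\in\mathfrak M$ and all $z>0$ below a small constant,
$$\mathbb P_\theta\Big(\|y-\mu(\theta)\|_{\mathsf d}>z\sqrt{v(\theta)}+\tfrac{\gamma\varrho_j}2\Big)\le O(1)\,e^{-(1-4\gamma)nz^2/2}. \tag{14}$$
Whenever $\|y-\mu(\theta)\|_{\mathsf d}\le\varrho_j\sqrt{v(\theta)}$, each coordinate with true mean $\mu$ satisfies, for large $j_0$,
$$|N-q\mu|=O(1)\le W/8,\qquad 0\le N=O(q). \tag{15}$$

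**Recovering a bit.** Assume (15). The bits of $N$ below position $\log_2W$ are stored. Suppose that bits $b-1$ and $b-2$ are known, where $2^b\ge W$. According to the value of bit $b$, the residue $N\bmod2^{b+1}$ lies in one of two known arcs of the circle $\mathbb R/2^{b+1}\mathbb Z$. The arcs are at distance $\frac34 2^b$ from each other.

Play $n'$ fresh episodes with the relevant policy, where $n'$ is the first power of two above $C_2\ell_j\max(1,q^2/4^b)$. For large $C_2$, with probability at least $1-e^{-\ell_j}$, the new average $y'$ satisfies $|qy'-q\mu|\le2^b/8$. Then $qy'$ is within $2^b/4$ of the correct arc, which identifies bit $b$.

To compute $qy'\bmod2^{b+1}$, it suffices to keep the new sum modulo the integer $2^{b+1}n'/(\zeta q)=O(\ell_jq)$. Moving upward and keeping only the last two bits, we can read any bit of $N$ with one counter and $O(\ell_j(q^2/W^2+j))$ episodes.

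**Evaluating the certificate.** Fix $\pi$. Let $G(y,\varrho^2)$ be the supremum of its gap over (12), with value zero if that set is empty. We must decide whether $G(y,\varrho^2)\le\varepsilon$.

Under (15), $y$ belongs to a known finite grid. Among the grid points that pass this test, let $y_0$ maximize $G$; if there are none, answer no. The point $y_0$ does not depend on the data, and the test is equivalent to
$$G(y,\varrho^2)\le G(y_0,\varrho^2).$$
This is a first-order condition over the reals with rational coefficients. By quantifier elimination (Tarski, 1951), it is a fixed Boolean combination of sign conditions on integer polynomials in $(y,y_0,\varrho^2)$.

After clearing denominators, the inputs are a bounded number of integers with $O(j)$ bits. Integer addition, multiplication and comparison are computable in logarithmic space, and so is any fixed composition of them. Hence all policies can be checked with $O(\log j)$ bits of workspace and at most $j^{c_3}$ requests for input bits, for a constant $c_3\ge1$.

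Let $W$ be the first power of two above $j^{c_3}$. Answering all requests takes
$$O\big(\ell_j(T_jj^{-c_3}+j^{c_3+1})\big)=o(n_j)$$
episodes. Given (15), all answers are correct except with probability $j^{O(1)}e^{-\ell_j}$. We enforce these time and space limits whatever the answers are. We also pad each step to a fixed length, so that the clock locates the algorithm within a test.

### B.3 The algorithm and its analysis

Phase $j$ has two parts.

1. **Pilot.** Test every $\mathsf d\in\mathcal D$ with budget $\gamma^2n_j/|\mathcal D|$ and radius $(1+3\gamma)\varrho_j$.
2. **Main test.** If some design certified a policy, test the first such design on fresh episodes, with budget $n_j$ and radius $\varrho_j$. If this certifies a policy, stop and return it.

Until a main test has failed, unused main tests are skipped. After the first failure, they are replaced by idle episodes of the same length. The schedule is thus determined by the index of the first failure, which takes $O(\log j)$ bits.

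**Memory.** Phase $j$ uses $\frac k2\log_2T_j+O(\log j+\log\ell_j)$ bits. For $j>j_0$, the preceding pilot ensures $T_j=O(t)$ throughout the phase, and $T_{j_0}$ is a constant. This proves property 2.

**Correctness.** Apply (14) with $n=n_j$ and $z=(1-\gamma/2)\varrho_j$. In a main test, the true parameter belongs to (12) except with probability $O(e^{-\ell_j})$. If it belongs to (12) and all bits are read correctly, every certified policy is $\varepsilon$-optimal. For large $C_1$, the probability of a wrong answer in phase $j$ is therefore at most $\delta/j^2$. These probabilities sum to less than $\delta$.

**Sample complexity.** Call a phase *good* if all its estimates satisfy $\|y-\mu(\theta)\|_{\mathsf d}\le\gamma\varrho_j$ and all its bits are read correctly. By (14), conditionally on the past, phase $j$ is bad with probability at most $j^{O(1)}e^{-c\ell_j}$. This is at most $j^{-2}$ for large $C_1$. Choose $j_0$ so that $\sum_{j\ge j_0}j^{-2}\le\gamma^2$.

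The Lipschitz property of the margin gives two facts about a good phase:

- If a pilot test succeeds, the main test succeeds.
- If $m_{\mathsf d}(\mu(\theta))>(1+4\gamma)\varrho_j$ for some $\mathsf d\in\mathcal D$, a pilot test succeeds.

Let $j^\star$ be the first phase in which the last inequality holds. When $\varepsilon>0$, it is finite on every MDP. Indeed, every policy value is a linear function of the means of $\mathsf d_0$, so $\mathsf d_0$ has positive margin. This gives almost sure termination and completes property 1.

For a regular MDP with large finite $\mathcal C_k$, Lemma 3 gives $T_{j^\star}\le(1+O(\gamma))\mathcal C_k$. For large $j_0$, a pilot lasts at most $2\gamma^2n_j$ episodes and a main test at most $(1+\gamma)n_j$. Also, $\sum_{j\le j^\star}n_j\le3n_{j^\star}/\gamma$. We bound three contributions to $\mathbb E[\tau]$.

- If no phase up to $j^\star$ is bad, exactly one main test is run, and $\tau\le(1+7\gamma)n_{j^\star}$.
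- The opposite event has probability at most $\gamma^2$. On it, the phases up to $j^\star$ last at most $6n_{j^\star}/\gamma$ episodes in total.
- For $i\ge1$, phase $j^\star+i$ is reached with probability at most $\gamma^{2i}$ and lasts at most $2^{i+1}n_{j^\star}$ episodes.

Hence $\mathbb E[\tau]\le(1+O(\gamma))n_{j^\star}$. Since $j^\star=O(\log\mathcal C_k)$, this is property 3. ∎

## C Evaluating the complexity measure

### C.1 Proof of Proposition 1

Let $\widetilde V_x$ be $V^\star_{h+1}$ minus its mean under $p(\cdot|x)$. Define linear maps $\mathsf B:\mathbb R^D\to\mathbb R^{\mathcal X}$ and $\mathsf E:\mathbb R^{\mathcal X}\to\mathbb R^D$ by
$$(\mathsf Bu)_x=\frac{u(x)+\sum_{s'}u(x,s')\widetilde V_x(s')}{\sigma_x},$$
$$(\mathsf Ez)(x)=\frac{z_x}{\sigma_x},\qquad(\mathsf Ez)(x,s')=\frac{z_x\,p(s'|x)\widetilde V_x(s')}{\sigma_x}.$$
Let $\mathrm{Lin}(\pi^\varepsilon)$ be the set of tangent $u$ such that, for some $\pi$ with $p^\pi\ne p^{\pi^\varepsilon}$,
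$$\langle\sigma\odot(p^\pi-p^{\pi^\varepsilon}),\mathsf Bu\rangle\ge\Delta(\pi)-\Delta(\pi^\varepsilon)+\varepsilon. \tag{16}$$

**The linearized problem has value (7).** The vectors $\mathsf Ez$ are tangent. Direct computation gives $\mathsf B\mathsf E=\mathrm{Id}$ and $\mathsf E^\top I^\pi\mathsf E=\operatorname{diag}(p^\pi)$. Cauchy–Schwarz gives $\mathsf B^\top\operatorname{diag}(p^\pi)\mathsf B\preceq I^\pi$.

So $J\mapsto\mathsf E^\top J\mathsf E$ maps $\mathcal J_k$ into $\Omega_k$, and $\Lambda\mapsto\mathsf B^\top\Lambda\mathsf B$ maps $\Omega_k$ into $\mathcal J_k$. Replacing the alternatives in (1) by $\theta+\mathrm{Lin}(\pi^\varepsilon)$ therefore gives the same value as optimizing over $\Lambda\in\Omega_k$ and $z=\mathsf Bu$. Minimizing $\frac12\|z\|^2_\Lambda$ over the half-spaces (16) yields the right side of (7).

**The two sets of alternatives are close.** Let $u$ belong to $\mathrm{Alt}(\pi^\varepsilon)-\theta$ or to $\mathrm{Lin}(\pi^\varepsilon)$, with $|u|+\varepsilon\le t$ for a small $t$. Let $\pi$ witness its membership. Both $\pi$ and $\pi^\varepsilon$ have gap $O(t)$. By regularity, their value functions are within $O(t)$ of $V^\star$ at every state of the stages $h\ge2$.

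A first-order expansion then shows that, in the MDP $\theta+u$,
$$V_1^\pi-V_1^{\pi^\varepsilon}=\Delta(\pi^\varepsilon)-\Delta(\pi)+\langle\sigma\odot(p^\pi-p^{\pi^\varepsilon}),\mathsf Bu\rangle+O(t^2).$$
Some $x$ satisfies $p^\pi(x)-p^{\pi^\varepsilon}(x)\ge p_{\min}$. Raising $u(x)$ by $O(t^2)$ thus moves $u$ into the other set. All these parameters are valid MDPs when $t$ is small.

**Conclusion.** Let $a=\sqrt{2/\mathcal C_k}$, and let $\bar a$ be the corresponding linearized value. Both are at least $c\varepsilon$, as one sees by taking an optimal policy and $J=\bar J$.

Let $(\pi^\varepsilon,J)$ attain $\bar a$, fix $\eta\in(0,1)$, and put $J'=(1-\eta)J+\eta\bar J$. Some $u\in\mathrm{Alt}(\pi^\varepsilon)-\theta$ has $\|u\|_{J'}\le(1+\eta)a$. By (3), $|u|=O_\eta(a)$. The previous step gives
$$\sqrt{1-\eta}\ \bar a\le(1+\eta)a+O_\eta(a^2).$$
In particular $\bar a\to0$, and the same argument applies with the two problems exchanged. Let $a\to0$ and then $\eta\to0$. ∎

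### C.2 Proof of Proposition 2

Fix a vector $w_H\in\{\pm1\}^S$ with zero sum. The mean reward is $0$ at stage 2, $(1+w_H(s))/2$ at stage $H$, and $\mathbf 1\{a=1\}$ at all other stages. For a perturbation $u$ of the transitions, let $u_h$ be its part at stage $h$. When $|u|$ is small, action 1 remains optimal at every stage other than 2.

**Upper bound.** Take the policy $\pi_1$ and $J=(I^{\pi_1}+I^{\pi_2})/2$, so that $|u|^2\le2\|u\|_J^2$. Let $\widetilde V_h$ be the optimal value function of the perturbed MDP minus its average over states. For small $|u|$,
$$|\widetilde V_H|=\sqrt S/2,\qquad|\widetilde V_h|\le|u_h|\,|\widetilde V_{h+1}|\quad(3\le h<H).$$
Each state has probability at most $2/S$ at stage 2. The gap of $\pi_1$ is therefore at most
$$\frac2S\sum_{s,a}\big|\langle u_2(s,a,\cdot),\widetilde V_3\rangle\big|\le\sqrt2\,|u|^L\le(2\|u\|_J)^L.$$
For small $\varepsilon$, every alternative thus has $\|u\|_J\ge\varepsilon^{1/L}/2$. This gives $\mathcal C_\infty\le8\varepsilon^{-2/L}$.

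**Lower bound.** Let $\omega=k/S^2$, and define $\rho$ by $\rho^L\sqrt\omega=8\varepsilon$. Draw $w_2,\dots,w_{H-1}$ independently and uniformly among sign vectors with zero sum. Perturb only action 1, by
$$u_h(s,1,s')=\frac{\rho_h}S\,w_h(s)\,w_{h+1}(s')\qquad(2\le h\le H-1),$$
where $\rho_{H-1}=\rho\sqrt\omega$ and $\rho_h=\rho$ otherwise. For small $\varepsilon$ this defines a valid MDP.

By backward induction, the advantage of action 1 over action 2 in state $s$ at stage 2 is $4\varepsilon w_2(s)$. The state at that stage is uniform. So for any policy, its gaps under $w_2$ and under $-w_2$ sum to at least $4\varepsilon$. Hence $\theta+u$ is an alternative to that policy with probability at least $1/2$.

For $h<h'$, flipping $w_h$ negates $u_h$ and preserves $u_{h'}$, so the stages are uncorrelated. Since $\mathbb E[w_hw_h^\top]\preceq2\,\mathrm{Id}$ for $h<H$,
$$\mathbb E[u_hu_h^\top]\preceq\frac{4\rho^2}{S^2}\mathrm{Id}\quad(h<H-1),\qquad|u_{H-1}|^2=\omega\rho^2.$$
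On the perturbed coordinates, $I^\pi\preceq\mathrm{Id}$. The restriction of any $J\in\mathcal J_k$ to these coordinates therefore has operator norm at most 1 and trace at most $k$. It follows that $\mathbb E\|u\|_J^2\le5\omega\rho^2$.

Conditioning on the event that $\theta+u$ is an alternative at most doubles this expectation. Hence
$$\frac1{\mathcal C_k}\le5\omega\rho^2=5\,\omega^{1-1/L}(8\varepsilon)^{2/L}\le40\,\omega^{1-1/L}\varepsilon^{2/L}.\qquad∎$$
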